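# The Exact Cost of Pinning Threads to Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *assign and allocate (AA)* problem, every thread is pinned to one server, and each server divides a single resource among its threads to maximize total utility. For identical servers and concave utility functions, Lai *et al.* showed that some assignment keeps $2(\sqrt2-1)>0.828$ of the super-optimal utility, which the threads could obtain if they were free to migrate. In this paper, we ask how unequal the servers can be before this guarantee fails. Over all systems whose capacities differ by a factor of at most $\kappa$, we prove that the worst-case fraction for concave utilities stays at $2(\sqrt2-1)$ up to $\kappa=2$, then falls along an explicit curve, and equals $3/4$ for every $\kappa\ge3$. More generally, we find the exact worst-case fraction when the pinned threads run on servers enlarged by a factor $\lambda\in[1,2]$. We do so for every $\kappa$, both for concave and for arbitrary nondecreasing utilities. One rounding algorithm attains all of these bounds. Given a super-optimal allocation for $n$ threads, it runs in $O(n\log n)$ time, and its randomized form gives the guarantee to each individual thread in expectation.

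## I. Introduction

In this paper, we study how much performance a multi-server system loses by keeping each thread on one server. In the AA problem of Lai *et al.* [1], a thread's utility is a function of the resources it receives, and a scheduler chooses a server and an allocation for every thread. The algorithms in [1] are measured against the *super-optimal* utility, obtained by pooling the servers. For a resource such as processor cycles, this benchmark is the utility the threads could obtain by migrating freely.

For identical servers and concave utilities, [1] shows that pinning costs less than 17.2% of the benchmark, and suggests extending the model to unequal capacities. Unequal servers create a new kind of loss. For example, take two servers with capacities 3 and 1, and two threads with utility $\min(c,2)$. By taking turns on the large server, the threads average 2 units each, for a total utility of 4. If they are pinned, the total is at most 3. This leads us to ask how much heterogeneity the constant of [1] tolerates, how far it can fall, and how much extra capacity makes up for the loss.

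Suppose the largest capacity is at most $\kappa$ times the smallest. We obtain the following results. In each, there is one resource type, utilities are nonnegative and nondecreasing, and the worst case ranges over all numbers of servers and threads.

1. For concave utilities, the worst-case ratio of optimal to super-optimal utility is exactly
$$
\begin{cases}
2(\sqrt2-1) & 1\le\kappa\le 2,\\
2/(1+\sqrt\kappa) & 2\le\kappa\le (3+\sqrt5)/2,\\
1-(\kappa-2)/(\kappa-1)^2 & (3+\sqrt5)/2\le\kappa\le3,\\
3/4 & \kappa\ge3.
\end{cases}
$$
Thus a factor of two in capacity does not weaken the guarantee at all, and no system is worse than the example above.

2. We find the exact ratio for every $\kappa$ when the pinned threads use servers $\lambda\in[1,2]$ times as large. For concave utilities, the fraction lost ranges from $(\sqrt2-\sqrt\lambda)^2$ on identical servers to $(1-\lambda/2)^2$ on arbitrary ones.

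3. We do the same without concavity. The ratio is $\lambda/2$ on identical servers and $\lambda-1$ for $\kappa\ge2$, with an explicit formula in between. At $\lambda=1$, it drops from $1/2$ to $0$ as soon as $\kappa>1$.

4. We give an $O(n\log n)$ time algorithm that turns a super-optimal allocation into an assignment meeting these bounds. Its randomized form never evaluates the utility functions, and it meets the bounds in expectation for every thread separately.

Section II reviews related works, and Section III gives the model and the main theorem. Section IV constructs worst-case instances. Section V presents the algorithm, which Sections VI and VII apply to concave and nonconcave functions. Section VIII concludes.

## II. Related Works

The closest results concern identical servers. Lai *et al.* [1] obtain $2(\sqrt2-1)$ of the super-optimal utility for concave functions and $1/2$ for nonconcave ones. Palma Foster, Schewior and Soto [2] show that the first constant is tight already for *early work* maximization, where utilities have the form $\min(c,x_i)$. Our first family of instances generalizes theirs. Megow and Zondervan [3] prove that forbidding migration on $m$ identical machines keeps a tight $m/(2m-1)$ fraction of the weighted throughput, even with time windows. On unrelated machines with time windows, no constant fraction can be kept [4].

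Servers of different speeds have been studied under the name *power of preemption*. Woeginger [5] proved the tight makespan ratio $2-1/m$, which Soper and Strusevich [6] refined. In our terms, doubling the servers removes all loss, so the case $\lambda=2$ of our theorem is known. Epstein *et al.* [7] found the corresponding ratio for total completion time. We know of no earlier determination of the utility kept on unequal servers when $\lambda<2$.

Approximating the best *pinned* assignment is a different question. The randomized approximation scheme of Fairstein, Kulik and Shachnai [8] for multiple-choice multiple knapsack answers it for tabulated utilities and arbitrary capacities. We do not improve that approximation ratio, and that scheme does not bound the distance to the super-optimal utility. The constant $3/4$ also appears as the integrality gap of the assignment LP for budgeted allocation [9]. That LP is a smaller benchmark than ours: its value in the example of Section I is $7/2$, not 4.

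Our algorithm borrows several ideas. Matching surpluses with later deficits is standard in majorization theory [10], and equally spaced random points are Madow's systematic sampling [11]. The bound on the load of all but a server's largest visitor follows the slot argument of Shmoys and Tardos [12]. Bounding a concave function by a chord is the linearization of [1]. To these we add a rule that lets two threads exchange servers, and sampling rates that balance the losses of the two threads exactly.

## III. Model

There are $m$ servers $s_1,\dots,s_m$ with capacities $C_1\ge\dots\ge C_m>0$, and $n$ threads $t_1,\dots,t_n$ with nondecreasing utility functions $f_i:[0,\infty)\to[0,\infty)$. Only the $n$ largest servers matter, so we assume $n\ge m$. We scale so that $C_m=1$, call $C_1$ the *spread*, and put $C_i=0$ for $i>m$.

Fix $\lambda\in[1,2]$. A *$\lambda$-assignment* places each $t_i$ on one server and allocates it $c_i\ge0$ resources, with at most $\lambda C_j$ allocated on $s_j$. Let $F^*_\lambda$ be the supremum of $\sum_i f_i(c_i)$ over $\lambda$-assignments. The AA problem is the case $\lambda=1$.

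**Definition III.1.** A vector $a\in[0,\infty)^n$ is *poolable* if, for every $k$, any $k$ of its entries sum to at most $C_1+\dots+C_k$. The *super-optimal utility* $\hat F$ is the supremum of $\sum_i f_i(a_i)$ over poolable vectors. A vector attaining it is a *super-optimal allocation*.

Any $k$ pinned threads occupy at most $k$ servers, so $F_1^*\le\hat F$. For identical capacities $C$, the conditions become $a_i\le C$ and $\sum_i a_i\le mC$, as in [1]. In general, the poolable vectors are exactly the workloads that machines of speeds $C_j$ can finish in unit time with migration [13]. Our proofs do not use this interpretation.

Let $\kappa_\lambda\in[2,1+2/\lambda]$ be the larger root of $\lambda(\kappa-1)^2=\kappa$, and let
$$
\phi(y)=(1-y)(1-\lambda+y)=(1-\lambda/2)^2-(y-\lambda/2)^2 .
$$
Define
$$
\varepsilon(\kappa,\lambda)=
\begin{cases}
(\sqrt2-\sqrt\lambda)^2 & 1\le\kappa\le2,\\
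(\sqrt\kappa-\sqrt\lambda)^2/(\kappa-1) & 2\le\kappa\le\kappa_\lambda,\\
\phi\big(1/(\kappa-1)\big) & \kappa_\lambda\le\kappa\le1+2/\lambda,\\
(1-\lambda/2)^2 & \kappa\ge1+2/\lambda .
\end{cases}
$$
Also define $\rho(1,\lambda)=\lambda/2$ and, for $\kappa>1$,
$$
\rho(\kappa,\lambda)=\min\left(\frac\lambda2,\ \frac{\lambda-1}{\min(\kappa,2)-1}\right).
$$

**Theorem III.2.** *Let $1\le\kappa\le\infty$ and $1\le\lambda\le2$. Over all instances with spread at most $\kappa$ and $\hat F>0$, the infimum of $F^*_\lambda/\hat F$ is $1-\varepsilon(\kappa,\lambda)$ for concave utilities, and $\rho(\kappa,\lambda)$ for arbitrary nondecreasing utilities.*

The upper bounds are Theorems IV.1 and IV.2, and the lower bounds are Theorems VI.5 and VII.3. Both bounds for concave utilities use the function
$$
\psi_\mu(x)=\frac{(\mu+1-x)(x-\lambda)}{\mu x}.
$$

**Fact III.3.** *For $1\le\mu\le2/\lambda$, we have $\psi_\mu(\lambda\mu)=\phi(1/\mu)$, and the maximum of $\psi_\mu$ on $[\lambda\mu,\mu+1]$ is $\varepsilon(\mu+1,\lambda)$. Also, $\varepsilon$ is nondecreasing in $\kappa$.*

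*Proof.* The first claim follows by substitution. The function $\mu\psi_\mu(x)=\mu+1+\lambda-x-\lambda(\mu+1)/x$ is concave for $x>0$. It peaks at $x=\sqrt{\lambda(\mu+1)}\le\mu+1$, with value $(\sqrt{\mu+1}-\sqrt\lambda)^2$. This point is at least $\lambda\mu$ exactly when $\mu+1\le\kappa_\lambda$. Otherwise, the maximum on the interval is at $\lambda\mu$.

The four pieces of $\varepsilon$ agree at their common endpoints. The second is the product of the nonnegative nondecreasing functions $(\sqrt\kappa-\sqrt\lambda)/(\sqrt\kappa\pm1)$. The third is nondecreasing because $1/(\kappa-1)\ge\lambda/2$ on its range. ∎

## IV. Worst-Case Instances

In this section, we show that the ratios in Theorem III.2 cannot be improved. We use two families of instances, each with identical threads.

- *Family A* has $m$ servers of capacity 1 and $n\ge m$ threads. Put $x=m/n$.
- *Family B* has $n$ servers and $n$ threads. A fraction $q$ of the servers have capacity $\mu+1$, and the rest have capacity 1. Put $x=1+q\mu$.

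In both families, $x$ is the average of the nonincreasing sequence $C_1,\dots,C_n$, so $(x,\dots,x)$ is poolable.

**Theorem IV.1.** *For concave utilities and spread at most $\kappa$, $\inf F^*_\lambda/\hat F\le1-\varepsilon(\kappa,\lambda)$.*

*Proof.* Give every thread the utility $\min(c,x)$, so that $\hat F=nx$. A server $s_j$ with $k$ threads yields at most $\min(kx,\lambda C_j)$.

For $\kappa\le2$, take Family A with $\lambda/2\le x\le1$. Checking $k=0$, $k=1$ and $k\ge2$ shows that $\min(kx,\lambda)\le 2x-\lambda+k(\lambda-x)$. Summing over the servers and dividing by $nx=m$ gives
$$
F^*_\lambda/\hat F\le 2x-\lambda+\lambda/x-1 .
$$
As $x\to\sqrt{\lambda/2}$, this tends to $1-(\sqrt2-\sqrt\lambda)^2$.

For $\kappa>2$, take Family B with $\mu=\min(\kappa-1,2/\lambda)$ and $x\in[\lambda\mu,\mu+1]$. A small server with $k$ threads yields at most $k\lambda$. A large one yields at most $x-\lambda+k\lambda$, where for $k=0$ we use $x\ge\lambda$, and for $k\ge2$ we use $x+\lambda\ge\lambda(\mu+1)$. Since $1-q=(\mu+1-x)/\mu$,
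$$
F^*_\lambda\le n\lambda+qn(x-\lambda)=nx\,(1-\psi_\mu(x)).
$$
Rational values of $q$ bring $x$ arbitrarily close to the maximizer in Fact III.3, and the theorem follows. ∎

**Theorem IV.2.** *For nondecreasing utilities and spread at most $\kappa$, $\inf F^*_\lambda/\hat F\le\rho(\kappa,\lambda)$.*

*Proof.* Let each thread have utility 1 if $c\ge x$ and 0 otherwise. Then $F^*_\lambda\le n=\hat F$, which settles $\lambda=2$. Suppose $\lambda<2$.

In Family A with $x$ slightly above $\lambda/2$, each server satisfies at most one thread. The ratio is at most $m/n=x$, which approaches $\lambda/2$. If $\kappa\le\lambda$, then $\rho=\lambda/2$ and we are done.

Otherwise, also take Family B with $\mu=\min(\kappa,2)-1$ and $q$ slightly above $(\lambda-1)/\mu<1$. Then $x>\lambda$, so a small server satisfies no thread and a large one satisfies at most one. The ratio is at most $q$, which approaches the second term in $\rho$. ∎

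## V. A Rounding Algorithm

In this section, we show how to turn a poolable vector $a$ into a $\lambda$-assignment. The algorithm has parameters, which we choose in Sections VI and VII.

### A. Algorithm description

Number the threads so that $a_1\ge\dots\ge a_n$. A thread $t_i$ with $i\le m$ is *housed*, and $s_i$ is its *home*.

- A thread $t_i$ is *short* if $a_i>\lambda C_i$. Its *deficit* is $d_i=a_i-C_i$.
- A thread $t_j$ is a *host* if $a_j<C_j$. Its *surplus* is $\sigma_j=C_j-a_j$.

Deficits and surpluses refer to the original capacities. No thread is both short and a host, and some may be neither.

Each short thread has a probability $p_i$ of visiting a host's server, and a *grant* $g_i$ that it receives there. Put $\mu_i=d_i/p_i$.

**Definition V.1.** The parameters are *admissible* if

1. $0<p_i\le1$, $0<g_i\le a_i$, and $g_i$ is nonincreasing in $i$;
2. for every short $t_i$ and host $t_j$ with $j<i$, either $g_i\le\lambda\mu_i$ or $\sigma_j\le\mu_i$.

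All intervals in the algorithm are closed on the left and open on the right.

**Algorithm 1**

1. Starting at 0, lay out consecutive intervals $I_i$ of length $p_i$, one for each short thread in index order. Let their union be $[0,L)$. Define $\mu(v)=\mu_i$ and $g(v)=g_i$ for $v\in I_i$.
2. Starting at 0, cut $[0,L)$ into consecutive segments $J_j$ with $\int_{J_j}\mu=\sigma_j$, one for each host in index order. The segment that reaches $L$ is truncated there, and later ones are empty.
3. Put each housed thread at home with $c_i=\min(a_i,\lambda C_i)$. Put the other threads on $s_1$ with $c_i=0$.
4. Draw $U$ uniformly from $[0,1)$. For each of the points $U,U+1,\dots$ that lies in some $I_i\cap J_j$, move $t_i$ to $s_j$ and set $c_i=g_i$. Call $t_i$ a *visitor* of $s_j$.
5. For each host $t_j$ with visitors, let $G_j$ be the sum of their grants, and set $c_j=\min(a_j,\lambda C_j-G_j)$. Let $t_i$ be the visitor of least index. If $\lambda C_i>c_j$, move $t_j$ to $s_i$ and set $c_j=\lambda C_i$.

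*An example execution.* Let $\lambda=1$, $C=(5,5,3,1)$ and $a=(4,4,4,2)$. Threads $t_1,t_2$ are hosts with surplus 1, and $t_3,t_4$ are short with deficit 1. Take $g_i=a_i$ and $p_i=d_i/a_i$. Then $I_3=J_1=[0,\frac14)$ and $I_4=J_2=[\frac14,\frac34)$.

| $U$ | Outcome | Allocation |
|---|---|---|
| $[0,\frac14)$ | $t_1$ and $t_3$ exchange servers | $(3,4,4,1)$ |
| $[\frac14,\frac34)$ | $t_2$ and $t_4$ share $s_2$ | $(4,3,3,2)$ |
| $[\frac34,1)$ | all threads stay at home | $(4,4,3,1)$ |

The expected allocation is $(\frac{15}4,\frac72,\frac{13}4,\frac32)$, which is at least $\frac34a$ in every coordinate.

### B. Algorithm analysis

Assume the parameters are admissible. We first show that a thread only visits hosts at least as large as itself.

**Lemma V.2.** *Each $I_i$ is covered by the segments $J_j$ with $j<i$.*

*Proof.* Poolability gives $\sum_{k\le i}(a_k-C_k)\le0$, and only hosts contribute negative terms. So the total deficit of the short threads up to $t_i$ is at most the total surplus of the hosts before $t_i$. The former is the integral of $\mu$ up to the right end of $I_i$. Since $\mu>0$, the lemma follows. ∎

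Now fix a host $t_j$. Translate the line so that $J_j=[0,\ell)$, and redefine $g=\mu=0$ on $[\ell,\infty)$. The visitors correspond to those of the points $u,u+1,\dots$ that lie below $\ell$, where $u$ is uniform on $[0,1)$. The *overflow* on $s_j$ is
$$
V(u)=a_j+\sum_{k\ge0}g(u+k)-\lambda C_j .
$$
This is a nonincreasing, right-continuous step function. So within $[0,1)$, it is positive exactly on an interval $[0,\tau)$, where $\tau\le\min(1,\ell)$. If $u\ge\tau$, the host receives $a_j$. Define
$$
z=\int_0^\tau\mu\ \le\ \sigma_j,\qquad w(u)=g(u)-(\lambda-1)a_j-\lambda z. \tag{1}
$$
The quantity $w(u)$ is the overflow that would occur if the surplus were $z$ and only the first visitor came. The next lemma lets us use it in place of $V$.

**Lemma V.3.**

*(a) $G_j\le\lambda C_j$ for every $u$.*

*(b) $\int_{\tau'}^\tau V\le\int_{\tau'}^\tau w$ whenever $0\le\tau'\le\tau$.*

*(c) $w>0$ on $[0,\tau)$.*

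*Proof.* Let $h=\min(g,\lambda\sigma_j)$. It is nonincreasing, and $h\le\lambda\mu$ by Definition V.1 and Lemma V.2.

We claim that $h=g$ on $[1,\infty)$. This is clear if $\ell\le1$. Otherwise $\int_0^1\mu<\sigma_j$, so $\mu(v)<\sigma_j$ for some $v\in[0,1)$. Then $h(v)<\lambda\sigma_j$, and hence $g(v)<\lambda\sigma_j$. The claim follows because $g$ is nonincreasing.

Thus, with $R(u)=\sum_{k\ge1}h(u+k)$, we have
$$
G_j=g(u)+R(u),\qquad V(u)=w(u)+R(u)-\lambda(\sigma_j-z). \tag{2}
$$

For (a), summing $h(u+k)\le\int_{k-1}^kh$ gives $R(u)\le\lambda\int_0^\infty\mu\le\lambda\sigma_j$. Also $g(u)\le a_j$ by Lemma V.2. So $G_j\le a_j+\lambda\sigma_j\le\lambda C_j$.

For (b), assume $\tau'<\tau$. For $k\ge1$, the interval $[k+\tau',k+\tau)$ is a final part of the unit interval $[k-1+\tau,k+\tau)$. So the mean of $h$ on the former is at most its integral over the latter. Summing over $k$, the mean of $R$ on $[\tau',\tau)$ is at most
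$$
\int_\tau^\infty h\le\lambda\int_\tau^\infty\mu\le\lambda(\sigma_j-z).
$$
Now (b) follows from (2).

For (c), assume $\tau>0$, and choose $\tau'<\tau$ so that $w$ is constant on $[\tau',\tau)$. By (b), this constant is positive. Since $w$ is nonincreasing, (c) holds. ∎

**Corollary V.4.** *Algorithm 1 always returns a $\lambda$-assignment with $0\le c_i\le a_i$ for all $i$.*

*Proof.* A host's server is within capacity by Lemma V.3(a) and step 5. Since $p_i\le1$, a short thread visits at most one host. So its home, if it has one, holds at most one thread, which receives $\lambda C_i$. All other servers keep their allocation from step 3. Finally, a host $t_j$ that moves to $s_i$ receives $\lambda C_i<a_i\le a_j$. ∎

### C. Running time

We count an arithmetic operation or an evaluation of a utility function as one step.

**Theorem V.5.** *Given $a$ and admissible parameters, Algorithm 1 runs in $O(n\log n)$ time. A value of $U$ maximizing its total utility can be found deterministically in the same time.*

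*Proof.* There are at most $n$ intervals and segments in total, and $L\le n$. So one run takes $O(n)$ time after sorting.

As $U$ increases, the outcome changes only when a sample point crosses an endpoint, that is, when $U$ equals the endpoint's fractional part. Sort these $O(n)$ values. For each host, maintain $G_j$ and the first sample point in $J_j$. A crossing affects at most two short threads and two hosts, so the total utility can be updated in constant time. We record it at $U=0$ and after each group of simultaneous crossings, and keep the best. ∎

This bound does not include computing $a$. Suppose the capacities are integers, and the utilities are concave and linear between consecutive integers. Then finding a super-optimal allocation is a separable concave maximization over an integral polymatroid, which takes time polynomial in $n$ and $\log\sum_jC_j$ [14]. For nonconcave utilities, we make no claim about that step. The guarantees below hold relative to any poolable vector supplied.

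## VI. Algorithm for Concave Functions

In this section, we choose parameters so that each thread receives at least $(1-\varepsilon)a_i$ in expectation, where $\varepsilon=\varepsilon(\kappa,\lambda)$ and the spread is at most $\kappa$. Since $\varepsilon$ is constant for $\kappa\le2$, we may assume $\kappa\ge2$.

### A. Choosing the parameters

We divide the short threads into three types, and set $p_i=d_i/\mu_i$.

| Type | Condition | $\mu_i$ | $g_i$ |
|---|---|---|---|
| 1 | $i>m$ | $a_i$ | $(1-\varepsilon)a_i$ |
| 2 | $i\le m$ and $\kappa\ge1+2/\lambda$ | $\max(d_i,\ a_i/\lambda)$ | $a_i$ |
| 3 | $i\le m$ and $\kappa<1+2/\lambda$ | $\min(a_i/\lambda,\ \kappa-1)$ | $a_i$ |

A housed short thread has $\lambda<a_i\le\kappa$ and $d_i\le a_i-1$. So for type 3, the value $\mu=\mu_i$ satisfies $1\le\mu\le\kappa-1<2/\lambda$ and $\lambda\mu\le a_i$. Fact III.3 then gives
$$
\psi_\mu(x)\le\varepsilon\ \text{ for }\lambda\mu\le x\le\mu+1,\qquad
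\phi(y)\le\varepsilon\ \text{ for }y\le\lambda-1/\mu. \tag{3}
$$
The second inequality holds because $\phi$ increases up to $\lambda/2\ge\lambda-1/\mu$, and $\phi(\lambda-1/\mu)=\phi(1/\mu)=\psi_\mu(\lambda\mu)$.

**Lemma VI.1.** *These parameters are admissible.*

*Proof.* The grants are nonincreasing because the type 1 threads come last. For types 1 and 2, the inequalities $d_i\le\mu_i$ and $g_i\le\lambda\mu_i$ are immediate.

For type 3 with $\mu_i=a_i/\lambda$, we have $g_i=\lambda\mu_i$. Also $a_i=\lambda\mu_i<2$, so $d_i\le a_i-1\le a_i/2\le\mu_i$.

For type 3 with $\mu_i=\kappa-1$, we have $d_i\le\kappa-1=\mu_i$. Every earlier host has $\sigma_j\le\kappa-a_i\le\mu_i$. ∎

### B. Bounding the losses

We consider the short threads first.

**Lemma VI.2.** *Every short thread has $\mathbb E[c_i]\ge(1-\varepsilon)a_i$.*

*Proof.* A type 1 thread has $p_i=1$, so it always receives its grant. A housed short thread receives $a_i$ with probability $p_i$, and $\lambda C_i=\lambda(a_i-d_i)$ otherwise. Thus
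$$
1-\frac{\mathbb E[c_i]}{a_i}=\left(1-\frac{d_i}{\mu_i}\right)\left(1-\lambda+\frac{\lambda d_i}{a_i}\right). \tag{4}
$$
For type 2, this equals either $0$ or $\phi(\lambda d_i/a_i)\le(1-\lambda/2)^2=\varepsilon$.

For type 3, the first factor is nonnegative, so replacing $a_i$ by a smaller positive number gives an upper bound. If $1+d_i\ge\lambda\mu_i$, replace it by $1+d_i$ to obtain $\psi_{\mu_i}(1+d_i)$. Otherwise, replace it by $\lambda\mu_i$ to obtain $\phi(d_i/\mu_i)$, where $d_i/\mu_i<\lambda-1/\mu_i$. Both values are at most $\varepsilon$ by (3). ∎

Next, fix a host $t_j$ with $\tau>0$, in the notation of (1). For a short thread $t_i$ whose interval meets $[0,\tau)$, let
$$
w_i=g_i-(\lambda-1)a_j-\lambda z,
$$
which is positive by Lemma V.3(c). Put $\bar w_i=\min(w_i,\ a_j-\lambda)$ if $t_i$ is housed, and $\bar w_i=w_i$ otherwise. The two terms in the minimum correspond to sharing the server and to exchanging servers.

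**Lemma VI.3.** *For each such thread, $z\bar w_i\le\varepsilon a_j\mu_i$.*

*Proof.* We use $a_j\ge a_i$ and the inequality $z(B-\lambda z)\le B^2/(4\lambda)$, valid for all real $B$.

*Type 1.* We have $0<w_i\le(2-\lambda-\varepsilon)a_i-\lambda z$, so $2-\lambda-\varepsilon>0$. By Fact III.3, $\sqrt\lambda+\sqrt\varepsilon\ge\sqrt2$, which gives $2-\lambda-\varepsilon\le2\sqrt{\lambda\varepsilon}$. Hence
$$
zw_i\le\frac{(2-\lambda-\varepsilon)^2a_i^2}{4\lambda}\le\varepsilon a_i^2\le\varepsilon a_j\mu_i .
$$

*Type 2.* We have $w_i\le(2-\lambda)a_i-\lambda z$. Hence
$$
zw_i\le\frac{(2-\lambda)^2a_i^2}{4\lambda}=\frac{\varepsilon a_i^2}{\lambda}\le\varepsilon a_j\mu_i .
$$

*Type 3.* Write $\mu=\mu_i$, and recall that $a_j\ge a_i\ge\lambda\mu$. If $z\le\mu+1-a_j$, then by (3),
$$
z\bar w_i\le(\mu+1-a_j)(a_j-\lambda)=a_j\mu\,\psi_\mu(a_j)\le\varepsilon a_j\mu .
$$
Suppose instead that $z>\mu+1-a_j$. Since $z\le\sigma_j\le\kappa-a_j$, we have $\mu<\kappa-1$, and so $g_i=a_i=\lambda\mu$. Therefore
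$$
\frac{zw_i}{a_j\mu}=\frac z\mu\left(\frac{\lambda(\mu-z)}{a_j}-\lambda+1\right). \tag{5}
$$
Since $w_i>0$, we have $z<\mu$. So we obtain an upper bound on (5) by replacing $a_j$ with $x=\max(\mu+1-z,\ \lambda\mu)\le a_j$.

If $x=\mu+1-z$, the bound is $\psi_\mu(x)$. Otherwise $x=\lambda\mu>\mu+1-z$, and the bound is $\phi(1-z/\mu)$, where $1-z/\mu<\lambda-1/\mu$. Both values are at most $\varepsilon$ by (3). ∎

**Lemma VI.4.** *Every host has $\mathbb E[c_j]\ge(1-\varepsilon)a_j$.*

*Proof.* The host loses nothing when $u\ge\tau$, so assume $\tau>0$, and hence $z>0$. For $u<\tau$, let $\bar w(u)=\bar w_i$, where $t_i$ is the first visitor.

Consider the values $u<\tau$ for which the first visitor is housed and $w(u)\ge a_j-\lambda$. Housed threads come first and $w$ is nonincreasing, so these values form an interval $[0,\tau')$, possibly empty. On it, step 5 gives the host at least $\lambda C_i\ge\lambda$, so its loss is at most $a_j-\lambda=\bar w(u)$. On $[\tau',\tau)$, its loss is at most $V(u)$, and $\bar w=w$. By Lemmas V.3(b) and VI.3,
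$$
\mathbb E[a_j-c_j]\le\int_0^\tau\bar w\le\frac{\varepsilon a_j}{z}\int_0^\tau\mu=\varepsilon a_j . \qquad∎
$$

We can now prove the guarantee for concave functions.

**Theorem VI.5.** *Let the spread be at most $\kappa$, let $a$ be poolable, and let the utilities be concave. With the parameters above, $\mathbb E[f_i(c_i)]\ge(1-\varepsilon(\kappa,\lambda))f_i(a_i)$ for every $i$. Consequently, $F^*_\lambda\ge(1-\varepsilon(\kappa,\lambda))\hat F$.*

*Proof.* A thread that is neither short nor a host receives $a_i$. So by Lemmas VI.2 and VI.4, $\mathbb E[c_i]\ge(1-\varepsilon)a_i$ for all $i$. If $a_i=0$, the first claim is trivial. Otherwise, since $0\le c_i\le a_i$ and $f_i(0)\ge0$, concavity gives $f_i(c_i)\ge(c_i/a_i)f_i(a_i)$, and we take expectations.

Some value of $U$ achieves at least the expected total utility. Taking the supremum over $a$ proves the second claim. ∎

## VII. Algorithm for Nonconcave Functions

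Without concavity, a partial allocation may be worthless, so we bound the probability that a thread receives all of $a_i$. Let the spread be at most $\kappa$, and put $\rho=\rho(\kappa,\lambda)$. There is nothing to prove if $\rho=0$, so assume $\rho>0$. We set $p_i=\rho$ and $g_i=a_i$ for every short thread.

If a housed short thread $t_i$ exists, then $\kappa\ge a_i>\lambda$. In that case $\rho>0$ forces $\lambda>1$. Since $a_i>\lambda C_i$ and $C_i\ge1$, such a thread satisfies
$$
d_i>\frac{\lambda-1}{\lambda}\,a_i>\lambda-1 . \tag{6}
$$

**Lemma VII.1.** *These parameters are admissible.*

*Proof.* The first condition of Definition V.1 is clear. If $t_i$ is not housed, then $\mu_i=a_i/\rho\ge g_i$.

Suppose $t_i$ is housed. If $\kappa\ge2$, then $\rho=\lambda-1$, and (6) gives $\lambda\mu_i>a_i=g_i$. If $\kappa<2$, then (6) gives $\mu_i>(\lambda-1)/\rho\ge\kappa-1$, while every earlier host has $\sigma_j\le\kappa-a_i\le\kappa-1$. ∎

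**Lemma VII.2.** *Every host has $\tau\le1-\rho$.*

*Proof.* Assume $\tau>0$, and let $t_i$ be a short thread whose interval meets $[0,\tau)$. Lemma V.3(c) and $a_j\ge a_i$ give $z<(2-\lambda)a_i/\lambda$. We claim that $d_i/(d_i+z)\ge\rho$.

- If $t_i$ is not housed, then $d_i=a_i$, so the ratio is at least $\lambda/2\ge\rho$.
- If $t_i$ is housed and $\kappa\ge2$, the first inequality of (6) shows that the ratio is at least $\lambda-1=\rho$.
- If $t_i$ is housed and $\kappa<2$, we use $d_i>\lambda-1$ and $z\le\kappa-a_j<\kappa-\lambda$. The ratio is at least $(\lambda-1)/(\kappa-1)\ge\rho$.

Since $d_i=\rho\mu_i$, the claim says that $z\le(1-\rho)\mu(u)$ for all $u\in[0,\tau)$. Integrating gives $\tau z\le(1-\rho)z$. Since $z>0$, the lemma follows. ∎

**Theorem VII.3.** *Let the spread be at most $\kappa$, and let $a$ be poolable. With the parameters above, each thread receives $a_i$ with probability at least $\rho(\kappa,\lambda)$. Consequently, $F^*_\lambda\ge\rho(\kappa,\lambda)\hat F$ for all nondecreasing utilities.*

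*Proof.* A short thread receives $a_i$ with probability $\rho$, and a host with probability at least $1-\tau\ge\rho$. Every other thread always receives it. Utilities are nonnegative, so $\mathbb E[f_i(c_i)]\ge\rho f_i(a_i)$. We sum over $i$ and take the supremum over $a$. ∎

This completes the proof of Theorem III.2.

## VIII. Conclusion

In this paper, we determined the worst-case fraction of the super-optimal utility that pinned threads can keep. We did so for every bound on the spread and every enlargement factor in $[1,2]$, with and without concavity. Without enlargement, the two guarantees of [1] respond very differently to unequal servers. The concave guarantee $2(\sqrt2-1)$ holds exactly up to spread 2, and the ratio never falls below $3/4$. The nonconcave guarantee $1/2$ vanishes once any spread above 1 is allowed. In all cases, identical threads on servers of at most two sizes come arbitrarily close to the worst ratio.

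Our ratios are infima over all numbers of servers, and we have not determined them for each fixed $m$. It would also be interesting to know whether identical threads remain the worst case when capacities must come from an arbitrary prescribed set, and to find the exact ratio for two resource types.
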